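# On the Price of an Unknown Horizon in Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much capital does one self-financing portfolio need in order to deliver, at every stopping time, the expected utility of an investor who optimizes for that stopping time? We study this price in possibly incomplete semimartingale markets that have a martingale measure and a continuous nondegenerate traded asset. For any Inada utility with a sublinear value function, the price is the largest equivalent wealth of fair life insurance over all mortality laws. Up to absolute constants in the price and in the initial wealth, it is determined by pairs of horizons. For power utility with risk aversion $\gamma\neq1$ and certainty equivalent $K$ at the final date, its order is $K^{1-\min(\gamma,1/\gamma)}$ in every such market, and we find the sharp constants as $K\to\infty$. In the Black–Scholes market the price has a closed form, and Merton's portfolio is the only one that attains it.

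## 1 Introduction

Portfolio theory in the tradition of Merton [16] fixes the horizon in advance. If the horizon is changed to a stopping time, the optimal portfolio generally changes too, unless the utility is logarithmic. This happens even for power utility in the Black–Scholes market.

One response is to modify the criterion until a single portfolio is optimal for all horizons. Choulli, Stricker and Li [3] add a correction term to wealth for power utility. Pirvu and Haussmann [22] construct such a term for general utility in Brownian markets, and interpret its increasing part as an insurance premium. Horizon-unbiased and forward utilities let the utility itself evolve instead [9, 20, 21].

A second response is to assume that the law of the horizon is known, as in Bouchard and Pham [2] and Monoyios [19]; see Žitković [24] for consumption on a stochastic clock. Ignoring the issue can be very costly. Larsen and Yu [14] give a complete market in which the expected utility of the optimal portfolio tends to $-\infty$ as the exit date approaches the planned one.

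These results do not say what robustness costs an investor whose preferences stay as they are. In [22] the correction is added to every competing portfolio as well, and in incomplete markets it is financed only up to an unhedgeable error. We keep the utility and the competitors unchanged and allow no cash flow. We ask for the least capital $\Pi(x)$ with which one portfolio does as well, at every stopping time $\tau\le T$, as the best portfolio for $\tau$ with capital $x$. Analogous questions have been studied for online learning [15] and for log-optimal sequential tests [4]. To our knowledge $\Pi$ has not been studied before.

Under the two standing assumptions of Section 2 we prove the following.

1. $\Pi(x)$ is exactly the largest capital needed to compensate for the absence of fair life insurance, over all mortality laws. It is attained when finite (Theorem 4.1).

2. Let $\Lambda$ be the lower bound obtained from two horizons at a time. It involves only classical value functions. For every such utility and market,
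$$\Lambda(x)\le\Pi(x)\le 3\Lambda(6x)$$
(Theorem 4.2). The key observation of [22] is that, in a complete market, exact robustness forces the Lagrange multiplier to be the same for all stopping times. Theorem 4.2 shows that, up to absolute constants, the lack of a common multiplier accounts for the whole price, in incomplete markets too.

3. For power utility $\Lambda$ is explicit, and a buy-and-hold mixture of three funds gives $\Pi\le6\Lambda$. As $K\to\infty$ the worst ratio $\Pi/\Lambda$ is asymptotically $\delta^{-\delta}(1-\delta)^{-(1-\delta)}\le2$, where $\delta=\min(\gamma,1/\gamma)$. In the Black–Scholes market $\Pi=\Lambda$. For instance, with $\gamma=2$ and market price of risk $\theta$,
$$\Pi(x)=x\cosh^2(\theta^2T/16).$$
These are Theorems 5.1 and 5.2.

4. In a Black–Scholes market with $\theta\ne0$, the price stays bounded as $T\to\infty$ exactly when $zU'(z)$ is bounded away from $0$ and $\infty$ for large $z$. For such utilities it is bounded uniformly over all our markets (Theorem 6.2).

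As in [22], horizons may depend on prices, so an investor who knows the stopping rule can bet on it. Our lower bounds use this.

Section 2 describes the model and Section 3 states the objective. Sections 4 and 5 treat general and power utility. Section 6 gives two classes of utilities for which the bond and the growth optimal portfolio suffice. Two lemmas are proved in the Appendix.

## 2 Model Description

### 2.1 Financial Market

Fix $T<\infty$ and a filtered space $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial. The bond price is $1$ and the stock prices form an $\mathbb R^d$-valued semimartingale $S$. Let $\mathcal M$ be the set of equivalent probabilities under which $S$ is a local martingale. Stopping times take values in $[0,T]$.

*Standing Assumption 2.1.* (a) $\mathcal M\neq\emptyset$. (b) Some stochastic integral $R$ with respect to $S$ is continuous and almost surely constant on no interval.

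Both conditions hold in the Brownian model of [22], with $R=S_1-S_1(0)$. Condition (b) allows the other assets to jump, but it excludes discrete-time and pure-jump markets. We fix one $\mathbb Q\in\mathcal M$.

### 2.2 Portfolio and wealth processes

Let $\mathcal X(x)$ be the set of nonnegative processes $X=x+\int\pi\,dS$. They are $\mathbb Q$-supermartingales. Put
$$\mathcal C(x)=\{g\ge0:\ g\le X_T\text{ for some }X\in\mathcal X(x)\}.$$
A *deflator* is a strictly positive càdlàg process $Y$ with $Y_0=1$ such that $XY$ is a supermartingale for all $X\in\mathcal X(1)$. We use three known facts.

**(F1)** A nonnegative càdlàg process that starts at or below $x$ and is a supermartingale under every measure in $\mathcal M$ is dominated by some $X\in\mathcal X(x)$ [7, 11]. The associated superhedging theorem says that nonnegative adapted payoffs at finitely many dates are dominated by some $X\in\mathcal X(x)$ if and only if every stopped payoff has expectation at most $x$ under every measure in $\mathcal M$. Hence the set of such payoffs, and $\mathcal C(x)$, are closed in probability.

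**(F2)** A nonnegative sequence bounded in $L^1(\mathbb Q)$ has forward convex combinations that converge almost surely to a finite limit [5, Lemma A1.1]. Inside a convex subset of $L^0_+$ that is closed and bounded in probability, any family of closed convex sets with the finite intersection property has a common point [25].

**(F3)** There is a strictly positive $G\in\mathcal X(1)$ such that $Z=1/G$ is a deflator [10]. It is called the *growth optimal portfolio*.

### 2.3 Utility Function

The utility $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$. Put $U(0)=U(0+)$, $I=(U')^{-1}$ and
$$\tilde U(y)=\sup_{z>0}\,[U(z)-yz]=U(I(y))-yI(y).$$
The value function for the horizon $\tau$ is
$$u_\tau(x)=\sup_{X\in\mathcal X(x)}\mathbb EU(X_\tau).$$
Since trading can be stopped, $U=u_0\le u_\sigma\le u_\tau\le u_T$ whenever $\sigma\le\tau$.

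*Standing Assumption 2.2.* $u_T$ is finite and $u_T(x)/x\to0$ as $x\to\infty$.

This is the condition of Kramkov and Schachermayer [13]. It holds if $\mathbb E\tilde U(y\,d\mathbb Q/d\mathbb P)<\infty$ for all $y>0$, and hence under the hypotheses of [22]. As shown in [13], it implies that
$$\{U^+(g):g\in\mathcal C(x)\}\ \text{ is uniformly integrable.}\tag{2.1}$$
To recall why, normalize $U(1)=0$. If (2.1) failed, there would be $g_k\in\mathcal C(x)$ and disjoint events $\Gamma_k$ with $\mathbb E[U^+(g_k);\Gamma_k]\ge\alpha>0$. The claim $1+\sum_{k\le n}g_k1_{\Gamma_k}$ would then give $u_T(1+nx)\ge n\alpha$.

By (2.1) and Fatou's lemma, $g\mapsto\mathbb EU(g)$ is upper semicontinuous in probability on $\mathcal C(x)$.

## 3 Objective

**Definition 3.1.** A wealth process $X$ is *$x$-robust* if $\mathbb EU(X_\tau)\ge u_\tau(x)$ for every stopping time $\tau$. The *price of an unknown horizon* is
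$$\Pi(x)=\inf\{c:\ \mathcal X(c)\text{ contains an $x$-robust process}\}\in[x,\infty].$$

We compare $\Pi$ with a quantity in which each horizon has its own portfolio. Let $\Lambda(x)$ be the infimum of all $c>0$ for which there is one number $y>0$ with
$$u_\tau(z)\le u_\tau(c)+y(z-x)\qquad\text{for all }z>0\text{ and all stopping times }\tau.\tag{3.1}$$
For $c=x$ this says that $y$ is a Lagrange multiplier common to all horizons.

Condition (3.1) is equivalent to the following condition on pairs:
$$s\,u_\sigma(z_1)+(1-s)u_\tau(z_2)\le s\,u_\sigma(c)+(1-s)u_\tau(c)\tag{3.2}$$
for all $\sigma,\tau$, all $s\in(0,1)$ and all $z_1,z_2>0$ with $sz_1+(1-s)z_2=x$. Averaging (3.1) gives (3.2). Conversely, for $z_1<x<z_2$, (3.2) reads
$$\frac{u_\tau(z_2)-u_\tau(c)}{z_2-x}\le\frac{u_\sigma(c)-u_\sigma(z_1)}{x-z_1}.$$
The supremum $y$ of the left side is therefore finite. It is positive, as $\tau=0$ shows, and it satisfies (3.1).

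**Remark 3.2.** Suppose that $Y$ is a deflator, $y>0$, and $U(X_\tau)-\tilde U(yY_\tau)\ge\zeta$ for an integrable $\zeta$ with $\mathbb E\zeta\ge xy$. Then $\mathbb EU(X_\tau)\ge u_\tau(x)$. Indeed, every $X'\in\mathcal X(x)$ satisfies
$$U(X'_\tau)\le\tilde U(yY_\tau)+yY_\tau X'_\tau\le U(X_\tau)-\zeta+yY_\tau X'_\tau,$$
and $\mathbb E[Y_\tau X'_\tau]\le x$. ⋄

## 4 The general utility solution

A *clock* consists of a grid $0=t_0<\dots<t_m=T$ and $\mathcal F_{t_k}$-measurable weights $a_k\ge0$ with $\sum_ka_k=1$. Think of $a_k$ as the fraction of a large pool of investors who die at $t_k$. Write $\mathbb E_af=\mathbb E\sum_ka_kf_k$, where processes are sampled on the grid and $0\cdot(\pm\infty)=0$.

An *$a$-plan of cost $x$* is an adapted sequence of death benefits $g_k\ge0$ with $\sum_ka_kg_k\in\mathcal C(x)$. Define
$$u_a(x)=\sup_{g}\mathbb E_aU(g),\qquad w_a(x)=\sup_{X\in\mathcal X(x)}\mathbb E_aU(X),$$
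where $g$ ranges over the $a$-plans of cost $x$. These are the values with and without fair life insurance, in the spirit of Yaari [23]. The least $c$ with $w_a(c)\ge u_a(x)$ is the *equivalent wealth* of the insurance, a notion borrowed from the annuity literature [18].

Each $X\in\mathcal X(x)$ is an $a$-plan of cost $x$: sell the fraction $a_k$ of the original holding at $t_k$. With Jensen's inequality this gives $U\le w_a\le u_a\le u_T$. A grid-valued stopping time $\tau$ defines the clock $a_k=1_{\{\tau=t_k\}}$, and then $u_a=w_a=u_\tau$.

Put $\Psi(\alpha,v)=\alpha U(v/\alpha)$ for $\alpha>0$ and $\Psi(0,v)=0$. This function is concave and upper semicontinuous on $[0,1]\times[0,\infty)$. Moreover, $u_a(x)$ is the supremum of $\mathbb E\sum_k\Psi(a_k,v_k)$ over adapted $v_k\ge0$ with $\sum_kv_k\in\mathcal C(x)$. Hence, on a fixed grid,
$$(a,x)\mapsto u_a(x)\ \text{ is jointly concave.}\tag{4.1}$$
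With the normalization $U(1)=0$, Jensen's inequality also gives
$$\sum_k\Psi^+(a_k,v_k)\le U\Big(1+\sum_kv_k\Big).\tag{4.2}$$
By (F1), (F2), (2.1) and (4.2), the suprema defining $u_a$ and $w_a$ are attained. Both functions are finite and concave, hence continuous, on $(0,\infty)$.

**Theorem 4.1.** *Let $c,x>0$. The set $\mathcal X(c)$ contains an $x$-robust process if and only if $w_a(c)\ge u_a(x)$ for every clock $a$. Consequently*
$$\Pi(x)=\sup_a\ \inf\{c>0:\ w_a(c)\ge u_a(x)\},$$
*and the infimum in Definition 3.1 is attained when it is finite.*

**Theorem 4.2.** *For every $x>0$,*
$$\Lambda(x)\le\Pi(x)\le3\Lambda(6x).$$

We need two lemmas. Clocks are randomized stopping times in the sense of Baxter and Chacon [1], and the first lemma is a purification result in the tradition of [6]. Here the randomization has to be generated by traded noise, so that it can be insured.

**Lemma 4.3.** *For each clock $a$ there are stopping times $\tau_n$ such that $u_{\tau_n}(z)\to u_a(z)$ for every $z>0$, and $\limsup_n\mathbb EU(X_{\tau_n})\le\mathbb E_aU(X)$ for every wealth process $X$.*

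PROOF: See the Appendix. □

The second lemma factors a dual variable into a deflator and a clock. It is a discrete counterpart of the structure described in [19].

**Lemma 4.4.** *Let $f_0,\dots,f_m$ be strictly positive and adapted to a grid, with*
$$\nu=\sup_{X\in\mathcal X(1)}\mathbb E\sum_kf_kX_{t_k}<\infty.$$
*There is a clock $b$ with all $b_k>0$ such that $\mathbb E\sum_kf_kg_k\le\nu z$ for every $b$-plan $g$ of cost $z$.*

PROOF: See the Appendix. □

PROOF OF THEOREM 4.1: If $X$ is $x$-robust, Lemma 4.3 gives
$$\mathbb E_aU(X)\ge u_a(x)\qquad\text{for every clock }a.\tag{4.3}$$
This proves necessity.

For sufficiency, let $D$ be the set of dyadic fractions of $T$. Fix $\varepsilon>0$ and stopping times $\tau_1,\dots,\tau_n$, each with finitely many values in $D$. We claim that some $X\in\mathcal X(c)$ satisfies $\mathbb EU(X_{\tau_i})\ge u_{\tau_i}(x)-\varepsilon$ for all $i$.

The vectors in $\mathbb R^n$ lying below $(\mathbb EU(X_{\tau_i}))_i$ for some $X\in\mathcal X(c)$ form a nonempty convex set. If the claim fails, separation gives probability weights $s_i$ such that
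$$\sum_is_i\mathbb EU(X_{\tau_i})\le\sum_is_iu_{\tau_i}(x)-\varepsilon$$
for all $X\in\mathcal X(c)$ bounded away from zero. Mixing with the bond extends this to all of $\mathcal X(c)$. For the clock $a_k=\sum_is_i1_{\{\tau_i=t_k\}}$, (4.1) then yields $w_a(c)\le u_a(x)-\varepsilon$. This contradiction proves the claim.

Give $D$ a probability that charges every point. Let $\mathcal K$ be the closure of $\mathcal X(c)$ in $L^0(\Omega\times D)$. It is convex and bounded in probability. For $\tau$ as above and $\varepsilon>0$, the sets
$$\{V\in\mathcal K:\ \mathbb EU(V_\tau)\ge u_\tau(x)-\varepsilon\}$$
are convex, and they are closed by (2.1). By the claim and (F2) they have a common point $V$.

By Fatou's lemma, $V$ is a supermartingale on $D$ under every measure in $\mathcal M$. Its right limits, with terminal value $V_T$, form a càdlàg supermartingale $\bar V$ under each of these measures, and $\bar V_0\le c$. By (F1), $\bar V\le X$ for some $X\in\mathcal X(c)$.

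For an arbitrary $\tau$, let $\tau^{(n)}$ be the first point of the $n$th dyadic grid strictly after $\tau$, or $T$ if $\tau=T$. Then $V_{\tau^{(n)}}\to\bar V_\tau$, so
$$\mathbb EU(X_\tau)\ge\limsup_n\mathbb EU(V_{\tau^{(n)}})\ge\limsup_nu_{\tau^{(n)}}(x)\ge u_\tau(x).$$
Thus $X$ is $x$-robust. Attainment follows from the continuity of each $w_a$. □

PROOF OF THEOREM 4.2: *Lower bound.* Let $X\in\mathcal X(c)$ be $x$-robust and let $sz_1+(1-s)z_2=x$. Apply (4.3) and (4.1) to the mixture of $\sigma^{(n)}$ and $\tau^{(n)}$ with weights $s$ and $1-s$. Letting $n\to\infty$ and using (2.1), we get
$$s\,\mathbb EU(X_\sigma)+(1-s)\mathbb EU(X_\tau)\ge s\,u_\sigma(z_1)+(1-s)u_\tau(z_2).\tag{4.4}$$
This implies (3.2), so $\Lambda(x)\le c$.

*Upper bound.* Suppose that (3.1) holds for $c,x,y$. By Lemma 4.3, it also holds with any clock in place of $\tau$. By Theorem 4.1 it suffices to show that
$$u_a(x/6)\le w_a(3c)\qquad\text{for every clock }a.\tag{4.5}$$
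We may assume that all $a_k>0$. Indeed, if $a'$ mixes $a$ with the uniform clock in proportions $1-\varepsilon$ and $\varepsilon$, then $u_{a'}\ge(1-\varepsilon)u_a+\varepsilon U$ and $w_{a'}\le(1-\varepsilon)w_a+\varepsilon u_T$.

Let $g$ attain $u_a(x/6)$. We split $a$ into two halves and bound the utility of $g$ on each.

*Step 1: a second clock.* Let $X^*$ attain $w_a(3c)$, and put
$$Y_k=U'(X^*_{t_k}),\qquad\nu=\sup_{X\in\mathcal X(1)}\mathbb E_a[YX].$$
Perturb $X^*$ to $X^*+\varepsilon X$. Monotone convergence bounds $\nu$ by the right derivative of $w_a$ at $3c$, so $\nu$ and the $Y_k$ are finite.

Next perturb $X^*$ to $X^*+\varepsilon(X-X^*)$, with $X\in\mathcal X(3c)$ bounded away from zero. Monotone convergence gives $\mathbb E_a[YX]\le\mathbb E_a[YX^*]$. Hence $\mathbb E_a[YX^*]=3c\nu$ and
$$w_a(3c)=\mathbb E_a\tilde U(Y)+3c\nu.\tag{4.6}$$
Let $b$ be the clock of Lemma 4.4 for $f_k=a_kY_k$. Thus
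$$\mathbb E_a[Yg']\le\nu z\qquad\text{for every $b$-plan $g'$ of cost }z.\tag{4.7}$$

*Step 2: the first half.* Since $\sum_kb_k=1$, almost every path satisfies $\sum_ka_k1_{\{b_k\le2a_k\}}\ge\frac12$. We can therefore define a clock $d$ by
$$\sum_{j\le k}d_j=1\wedge\Big(2\sum_{j\le k}a_j1_{\{b_j\le2a_j\}}\Big).$$
It satisfies $d_k\le2a_k$, and $b_k\le2a_k$ wherever $d_k>0$.

If $g'$ is a $d$-plan of cost $c$, then $(d_kg'_k/a_k)_k$ is a $b$-plan of cost $2c$. So (4.7) gives $\mathbb E_d[Yg']\le2c\nu$. It follows that $u_d(c)\le\mathbb E_d\tilde U(Y)+2c\nu$.

The plan $g$ is a $d$-plan of cost $x/3$. By (3.1) for the clock $d$,
$$\mathbb E_dU(g)\le\mathbb E_d\tilde U(Y)+2c\nu-\tfrac23xy.\tag{4.8}$$

*Step 3: the second half.* Let $\hat g$ attain $u_b(2c)$. By concavity and (3.1) for $b$, the right derivative of $u_b$ at $2c$ is at most
$$\frac{u_b(2c)-u_b(c)}{c}\le2y.$$
Perturbing $\hat g$ to $\hat g+\varepsilon g'$ shows that $\mathbb E_b[U'(\hat g)g']\le2yz$ for every $b$-plan $g'$ of cost $z$. Taking $g'=1$ shows that $\hat g>0$. Taking $g'_k=a_kg_k/b_k$ gives the first of the bounds
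$$\mathbb E_a[U'(\hat g)g]\le\tfrac13xy,\qquad\mathbb E_a[Y\hat g]\le2c\nu,$$
and the second is (4.7). Pointwise,
$$U(g)\le U(\hat g)+U'(\hat g)g\le\tilde U(Y)+Y\hat g+U'(\hat g)g.$$
Integrate this with the weights $a_k-d_k/2\in[0,a_k]$ and add one half of (4.8). The result is
$$\mathbb E_aU(g)\le\mathbb E_a\tilde U(Y)+\big(2c\nu+\tfrac13xy\big)+\big(c\nu-\tfrac13xy\big).$$
By (4.6), the right side equals $w_a(3c)$. This proves (4.5). □

## 5 The power utility solution

Let $U(x)=x^p/p$, where $p=1-\gamma$, $\gamma>0$ and $\gamma\ne1$. With $q=1-1/\gamma$ we have $\tilde U(y)=\gamma y^q/p$. Assumption 2.2 now says only that $u_T$ is finite, and both $\Pi$ and $\Lambda$ are linear in $x$.

Define the certainty equivalent $K\ge1$ by $u_T(x)=U(Kx)$, and put
$$h=K^{p/\gamma},\qquad\lambda=\frac{p(h-1)}{h-h^\gamma}\left(\frac{\gamma(h-1)}{h^\gamma-1}\right)^{\gamma/p}.\tag{5.1}$$
If $K=1$ the bond is robust at no extra cost, so we assume $K>1$. The number $\lambda^{-p}$ is the generalized Kantorovich constant that appears in reverse Jensen inequalities [8].

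By [12, Theorem 2.2], there are a unique optimal $\hat X\in\mathcal X(1)$ for the horizon $T$ and a deflator $\hat Y$ such that $N=\hat X\hat Y$ is a strictly positive martingale and $U'(\hat X_T)=u_T'(1)\hat Y_T$. The certainty equivalent of the opportunities remaining at time $t$ is
$$K_t=\mathbb E\big[(\hat X_T/\hat X_t)^p\mid\mathcal F_t\big]^{1/p}.$$

**Theorem 5.1.** *For power utility with $K>1$ the following hold.*

(i) *$\Lambda(x)=\lambda x$.*

(ii) *The portfolio $2\lambda x(1+G+\hat X)$ is $x$-robust. Hence $\lambda x\le\Pi(x)\le6\lambda x$.*

(iii) *If $K_t\le K$ almost surely for every $t$, then $\Pi(x)=\lambda x$, and $\lambda x\hat X$ is the only $x$-robust process with this capital.*

In the model of [22], suppose that the norm of the market price of risk $\theta$ is deterministic. Then $\hat X$ is Merton's portfolio and $K_t=\exp\big(\frac1{2\gamma}\int_t^T\|\theta\|^2\,du\big)$, so (iii) applies. For $\gamma=2$ we have $\lambda=(1+h)^2/(4h)$, which gives the formula in the Introduction. With $\theta=0.4$ and $T=30$, the extra capital is about $9.3\%$.

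PROOF: Take $x=1$.

(i) Write $u_\tau=\xi_\tau^\gamma U$. The number $\xi_\tau$ lies between $\xi_0=1$ and $\xi_T=h$, and $\sup_z[u_\tau(z)-yz]=\xi_\tau\tilde U(y)$. So (3.1) reads
$$\xi_\tau^\gamma U(c)-\xi_\tau\tilde U(y)\ge y\qquad\text{for all }\tau.$$
The left side is concave in $\xi_\tau$, so only $\tau=0$ and $\tau=T$ matter. The condition becomes
$$U(c)\ge\max(\psi_1(y),\psi_h(y)),\qquad\psi_r(y)=r^{-\gamma}\big(r\tilde U(y)+y\big).$$
Each $\psi_r$ is strictly convex and has minimum value $U(1)$, attained at $y=r^\gamma$. The maximum is therefore smallest where the two graphs cross, strictly between $1$ and $h^\gamma$. Solving gives
$$y=\left(\frac{\gamma(h-h^\gamma)}{p(h^\gamma-1)}\right)^\gamma,\qquad c=\lambda.$$

We keep this $y$ for the rest of the proof. The function $\phi(r)=r^\gamma U(\lambda)-r\tilde U(y)$ is concave, with $\phi(0)=0$ and $\phi(1)=\phi(h)=y$. For positive numbers $X$ and $Y$,
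$$U(\lambda X)-\tilde U(yY)=XY\,\phi\big(Y^{-1/\gamma}/X\big).\tag{5.2}$$
Put $r=\hat Y^{-1/\gamma}/\hat X$. Since $u_T'(1)=h^\gamma$, we have $r_T=h$. Also
$$\hat Y^q=Nr,\qquad\hat X^p=Nr^\gamma,\qquad r_t=(K/K_t)^{p/\gamma}.\tag{5.3}$$
By Jensen's inequality, $\hat Y^q$ is a supermartingale if $\gamma>1$ and a submartingale if $\gamma<1$. Its terminal value is $hN_T$, so
$$r\ge h\ \text{ if }\gamma>1,\qquad r\le h\ \text{ if }\gamma<1.\tag{5.4}$$

(ii) Let $X=1+G+\hat X$, $Y=Z+\hat Y$ and $\rho=Y^{-1/\gamma}/X$. Then $XY\ge\max(1,N)$.

Suppose $\gamma>1$. Then $Y^{-1/\gamma}\le G^{1/\gamma}\le1+G$, so $\rho\le1$. Concavity gives $\phi(\rho)\ge y\min(1,\rho/h)$. By (5.2)–(5.4),
$$U(\lambda X)-\tilde U(yY)\ge y\min(XY,\,Y^q/h)\ge yN.$$

Suppose $\gamma<1$. Then $\rho\le r\le h$. Since $\tilde U(y)>0$, we have $\phi(\rho)\ge\rho^\gamma\phi(1)$ when $\rho\le1$. Hence $\phi(\rho)\ge y\min(1,\rho^\gamma)$, and
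$$U(\lambda X)-\tilde U(yY)\ge y\min(XY,\,X^p)\ge y.$$

In both cases Remark 3.2, with the deflator $Y/2$ and the multiplier $2y$, shows that $\lambda X$ is $\frac12$-robust. So $2\lambda X$ is $1$-robust. The lower bound is Theorem 4.2.

(iii) By (5.3) and (5.4), $r$ stays between $1$ and $h$, where $\phi\ge y$. Thus $U(\lambda\hat X)-\tilde U(y\hat Y)\ge yN$, and $\lambda\hat X$ is $1$-robust.

Now let $X\in\mathcal X(\lambda)$ be any $1$-robust process. Choose $s\in(0,1)$ with $y^{1/\gamma}=s+(1-s)h$. Apply (4.4) with $\sigma=0$, $\tau=T$, $z_1=y^{-1/\gamma}$ and $z_2=hz_1$. This gives
$$sU(\lambda)+(1-s)\mathbb EU(X_T)\ge\big(s+(1-s)h\big)\tilde U(y)+y=sU(\lambda)+(1-s)u_T(\lambda).$$
So $X$ is optimal for the horizon $T$, and $X=\lambda\hat X$. □

Put $\delta=\min(\gamma,1/\gamma)$ and $\eta=\delta^\delta(1-\delta)^{1-\delta}\in[\frac12,1)$. From (5.1),
$$\lambda\sim\eta^{1/(1-\delta)}K^{1-\delta}\qquad(K\to\infty).\tag{5.5}$$
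Thus the price has order $K^{1-\delta}$ in every market, and Black–Scholes markets attain the lower bound. The next theorem identifies the other end of the range.

**Theorem 5.2.** *Fix $\gamma\ne1$. For every $\varepsilon>0$ there is $K_0=K_0(\gamma,\varepsilon)$ such that*
$$\lambda x\le\Pi(x)\le(\eta^{-1}+\varepsilon)\lambda x$$
*in every market that satisfies the standing assumptions and has $K\ge K_0$. The constant $\eta^{-1}$ cannot be lowered, even within the Brownian model of [22].*

PROOF: Take $x=1$. By (5.5), we must show that the sharp asymptotic upper bound for $\Pi(1)/K^{1-\delta}$ is $\eta^{\delta/(1-\delta)}$. Elementary calculus gives
$$\max_{t>0}\frac{t}{1+t^\gamma}=\eta\quad(\gamma>1),\qquad\max_{t>0}\frac{t^\gamma}{1+t}=\eta\quad(\gamma<1).\tag{5.6}$$

*Upper bound for $\gamma>1$.* Here $K^{1-\delta}=1/h$. Fix $\tau$ and write $\xi=\xi_\tau\ge h$. We need $\mathbb EX_\tau^p\le\xi^\gamma$. For $L>1$ put
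$$\Gamma=\{r_\tau\le Lh\},\qquad v=\mathbb E[Z_\tau^q;\Gamma^c],\qquad w=\mathbb E[\hat Y_\tau^q;\Gamma].$$
Hölder's inequality gives $\mathbb EY_\tau^q\le\xi$ for every deflator $Y$. With $Y=sZ+(1-s)\hat Y$ we get $s^qv+(1-s)^qw\le\xi$. Maximizing over $s$ yields $v^\gamma+w^\gamma\le\xi^\gamma$. By (5.3) and (5.4),
$$w\ge h-h\,\mathbb E[N_\tau;\Gamma^c]\ge h-\xi/L.$$
Minkowski's inequality and (5.6) now give
$$v\le\eta h^p(v^\gamma+h^\gamma)\le\eta h^p(1+1/L)^\gamma\xi^\gamma.$$

Let $X=\alpha(\delta G+1-\delta)+\beta\hat X$. Then $X\ge\max(\alpha G^\delta,\beta\hat X)$, so
$$\mathbb EX_\tau^p\le\alpha^pv+\beta^p(Lh)^\gamma\le\big[\eta(\alpha h)^p(1+1/L)^\gamma+\beta^pL^\gamma\big]\xi^\gamma.$$
Take $\alpha h=\eta^{1/(\gamma-1)}+\varepsilon$, so that $\eta(\alpha h)^p<1$. Then choose $L$, and after it $\beta$, so large that the bracket is at most $1$. These choices depend only on $\gamma$ and $\varepsilon$. Since $1/(\gamma-1)=\delta/(1-\delta)$,
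$$\Pi(1)\le\big(\eta^{\delta/(1-\delta)}+\varepsilon\big)K^{1-\delta}+\beta.$$

*Upper bound for $\gamma<1$.* Here $K^{1-\delta}=h^\gamma$. Let $\varepsilon\in(0,1)$ and define $L$ by $(\varepsilon L)^{-p}=\varepsilon$. Fix $\tau$ and put $\Gamma=\{G_\tau\le L\}$ and $v=\mathbb E[\hat Y_\tau^q;\Gamma^c]$. Apply Hölder's inequality with $Z$ on $\Gamma$ and with $\hat Y$ on $\Gamma^c$. For $X'\in\mathcal X(1)$ and any $t>0$ this gives
$$\mathbb E(X'_\tau)^p\le L^p+v^\gamma\le L^p+pt^\gamma+\gamma t^{-p}v.$$

Let $X=\alpha(1+\varepsilon G)+\beta\hat X$. Then $X_\tau\ge\alpha$ everywhere, and on $\Gamma^c$,
$$X_\tau^p\ge\varepsilon(\alpha\varepsilon L)^p+(1-\varepsilon)(\beta\hat X_\tau)^p=\alpha^p+(1-\varepsilon)(\beta\hat X_\tau)^p.$$
By (5.3) and (5.4), $\hat X^p\ge h^{-p}\hat Y^q$. Therefore
$$\mathbb EX_\tau^p\ge\alpha^p+(1-\varepsilon)(\beta/h)^pv.$$
So $X$ is $1$-robust if $\alpha^p=L^p+pt^\gamma$ and $\beta=(\gamma/(1-\varepsilon))^{1/p}h/t$.

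Choose $t=(\gamma/p)^\gamma h^p$. Then $X_0$ depends only on $h,\gamma,\varepsilon$, and
$$\lim_{h\to\infty}X_0/h^\gamma=\eta^{\gamma/p}\big[p(1+\varepsilon)+\gamma(1-\varepsilon)^{-1/p}\big].$$
The bracket tends to $1$ as $\varepsilon\to0$.

*Sharpness.* Let the filtration be generated by independent Brownian motions $W$ and $W'$. Let $T=2$ and
$$dS_t/S_t=\theta\,1_\Gamma1_{\{t>1\}}\,dt+dW_t,\qquad\Gamma\in\mathcal F_1.$$
Put $k=\exp(p\theta^2/(2\gamma^2))$. Given $\mathcal F_1$, the best expected utility at time $2$ is $k^\gamma U(X_1)$ on $\Gamma$ and $U(X_1)$ on $\Gamma^c$. Below, $t$ is the maximizer in (5.6), $c=\Pi(1)$, and $\varepsilon\to0$.

For $\gamma>1$, take $\Gamma\in\sigma(W'_1)$ with $\mathbb P(\Gamma^c)=\varepsilon$, and choose $\theta$ so that $k=\varepsilon$. Since $\mathbb E[X_1\mid W'_1]\le X_0$, we have $K^p=\varepsilon+(1-\varepsilon)k^\gamma\sim\varepsilon$.

Let $a$ put weight $s=t\varepsilon^{1/\gamma}$ at time $1$ and weight $1-s$ at time $2$. Then $p\,w_a(c)\ge sc^p$. Consider the following plan of cost $1$. It holds the bond until time $1$, and on $\Gamma^c$ it pays the benefit $1$ at both dates. On $\Gamma$ it pays the benefit $1/(s+(1-s)k)$ at time $1$ and invests the remainder optimally. This plan shows that $p\,u_a(1)\le\varepsilon+(s+k)^\gamma$. By Theorem 4.1,
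$$c\ge\left(\frac{s}{\varepsilon+(s+k)^\gamma}\right)^{1/(\gamma-1)}\sim\eta^{1/(\gamma-1)}\varepsilon^{-1/\gamma}\sim\eta^{\delta/(1-\delta)}K^{1-\delta}.$$

For $\gamma<1$, take $\Gamma\in\sigma(W_1)$ with $\mathbb P(\Gamma)=\varepsilon$, and choose $\theta$ so that $k=\varepsilon^{-2}$. Now $1_\Gamma$ can be replicated, and $h=1-\varepsilon+\varepsilon k\sim1/\varepsilon$.

Let $a$ put weight $s=(t\varepsilon)^\gamma$ at time $2$ and weight $1-s$ at time $1$. Paying everything at time $2$ gives $p\,u_a(1)\ge(sh)^\gamma$. Since $\mathbb EX_1\le c$, Hölder's inequality gives
$$p\,w_a(c)\le\sup_{X\in\mathcal X(c)}\mathbb E\big[X_1^p(1+sk^\gamma1_\Gamma)\big]\le c^p\big(1+\varepsilon(1+sk^\gamma)^{1/\gamma}\big)^\gamma.$$
The last factor tends to $(1+t)^\gamma$, and $sh\sim t^\gamma h^p$. Theorem 4.1 therefore gives $c\ge(1-o(1))\,\eta^{\gamma/p}h^\gamma$. □

**Remark 5.3.** The supremum of $\Pi/\Lambda$ over all power utilities and all our markets lies in $[2,6]$. We do not determine it, and we do not claim that the constants in Theorem 4.2 are optimal.

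## 6 The growth optimal portfolio

We return to general utilities. The first result covers those whose relative risk aversion is bounded below by a constant greater than one.

**Theorem 6.1.** *Suppose that $z^\gamma U'(z)$ is nonincreasing for some $\gamma>1$. Put $v(x)=(U(\infty)-u_T(x))/x$. Then*
$$\tfrac12I\big(2v(x/2)\big)\le\Pi(x)\le2I\big((\gamma-1)v(x)\big).$$
*More precisely, $I((\gamma-1)v(x))(1+G)$ is $x$-robust.*

PROOF: The utility is bounded above, so normalize $U(\infty)=0$. Then $v>0$, because $\mathcal C(x)$ is bounded in probability.

Suppose that (3.1) holds. The choice $\tau=T$, $z=x/2$ gives $y\le v(x/2)$. The choice $\tau=0$, $z=2c$ gives $U'(2c)\le2y$. The lower bound now follows from Theorem 4.2.

For the upper bound put $y=(\gamma-1)v(x)$ and $X=I(y)(1+G)$. Since $zI(z)$ is nondecreasing, $X\ge I(yZ)$. If $\mathbb E[Z_\tau I(yZ_\tau)]\ge x$, apply Remark 3.2 with $\zeta=yZ_\tau I(yZ_\tau)$. Otherwise use the bound $-U(z)\le zU'(z)/(\gamma-1)$, which follows by integrating the hypothesis. It gives
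$$\mathbb EU(X_\tau)\ge-\frac{xy}{\gamma-1}=u_T(x)\ge u_\tau(x).\qquad\square$$

Merton and Samuelson [17] showed that for power utility the growth optimal portfolio is not close to optimal at long horizons. The next theorem identifies the utilities for which any portfolio can stay close to optimal at all stopping times. For those utilities the bond and $G$ suffice.

**Theorem 6.2.** *Consider the condition*
$$0<\liminf_{z\to\infty}zU'(z)\le\limsup_{z\to\infty}zU'(z)<\infty.\tag{6.1}$$

(i) *If (6.1) holds, there is a constant $C$, depending only on $U$, such that $\Pi(x)\le C(1+x)$ for every market and every $T$ satisfying the standing assumptions.*

(ii) *Take a Black–Scholes market with $\theta\ne0$ in which Assumption 2.2 holds for every $T$. If $\Pi(x)$ is bounded in $T$ for some $x>0$, then (6.1) holds.*

PROOF: (i) There are constants with $0<m\le zI(z)\le M$ for all $z\in(0,1]$. Put $y=m/(m+x)$ and $X=I(1)+(M/y)G$. Then $X\ge I(yZ)$, so
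$$U(X)-\tilde U(yZ)\ge yZ\,I(yZ)\ge m(1-yZ).$$
At any stopping time the right side has expectation at least $m(1-y)=xy$. By Remark 3.2, $X$ is $x$-robust. Its cost is $I(1)+M(1+x/m)$.

(ii) Suppose that $\Pi(x)<c$ for all $T$. By Theorem 4.2, (3.1) holds with some multiplier $y_T$. Taking $\tau=0$ and $z\in\{x/2,2c\}$ confines $y_T$ to a compact subset of $(0,\infty)$. A limit point $y$, as $T\to\infty$, therefore satisfies (3.1) for all bounded stopping times.

Fix $\ell\ge1$ and let $\sigma$ be the first time $G$ reaches $\ell$. It is almost surely finite. For $X\in\mathcal X(z)$ we have $\mathbb EX_{\sigma\wedge T}\le\ell z$, so $u_{\sigma\wedge T}(z)\le U(\ell z)$. The portfolios $(z-\varepsilon)G+\varepsilon$ then show that $u_{\sigma\wedge T}(z)\to U(\ell z)$. Hence
$$U(\ell z)\le U(\ell c)+y(z-x)\qquad(\ell\ge1,\ z>0).$$
Taking $z=2c$ gives $\ell U'(2\ell c)\le2y$. Taking $z=x/2$ gives $\ell c\,U'(\ell x/2)\ge xy/2$. These two bounds imply (6.1). □

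## 7 Appendix

Both proofs use the following observation. Let $g$ be an $a$-plan of cost $z$, financed by $X\in\mathcal X(z)$, and let $\varepsilon>0$. The fund remaining after the $k$th payment is
$$F^k_t=\varepsilon+X_t-\sum_{j\le k}a_jg_j,\qquad t\ge t_k.\tag{7.1}$$
Since $X$ is a $\mathbb Q$-supermartingale, $F^k\ge\varepsilon$. We put $F^{-1}=\varepsilon+X$, so that $F^{k-1}_{t_k}=F^k_{t_k}+a_kg_k$ for all $k\ge0$.

**Proof of Lemma 4.3.** *Fair bets.* Let $t<t'\le T$, and let $\rho$ be $\mathcal F_t$-measurable with values in $[0,1]$. The process $R$ is a continuous $\mathbb Q$-local martingale with strictly increasing quadratic variation.

Choose $t=s_0<s_1<\cdots\uparrow t'$ and constants $\kappa_i$ such that
$$\mathbb P\big(\kappa_i^2(\langle R\rangle_{s_{i+1}}-\langle R\rangle_{s_i})<1\big)\le2^{-i}.$$
Start with wealth $\rho$ and hold $\kappa_i$ units of $R$ on $(s_i,s_{i+1}]$. By the Borel–Cantelli lemma the quadratic variation of this wealth diverges at $t'$. The wealth therefore reaches $\{0,1\}$ before $t'$, and we stop it there.

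This produces an event $E\in\mathcal F_{t'}$ with $\mathbb Q(E\mid\mathcal F_t)=\rho$. The claims $1_E$ and $1_{E^c}$ can be replicated with nonnegative wealth, at the time-$t$ prices $\rho$ and $1-\rho$.

*The stopping times.* Put $\bar a_k=1-\sum_{j<k}a_j$ and $\rho_k=a_k/\bar a_k$, with $\rho_k=1$ when $\bar a_k=0$. Let $\varepsilon_n\downarrow0$ be smaller than every grid step. For $k<m$, let $E^n_k$ be the event constructed on $[t_k,t_k+\varepsilon_n]$ from $\rho_k$, and put $E^n_m=\Omega$. Define
$$\Gamma^n_k=E^n_k\setminus\bigcup_{j<k}E^n_j,\qquad\tau_n=(t_k+\varepsilon_n)\wedge T\ \text{ on }\Gamma^n_k.$$

Let $k<m$ and $\zeta\in L^1(\mathbb Q)$, and let $H_n$ be $\mathcal F_{t_k}$-measurable with $|H_n|\le1$. Right-continuity of the filtration gives
$$\big|\mathbb E^{\mathbb Q}[\zeta H_n(1_{E^n_k}-\rho_k)]\big|\le\big\|\mathbb E^{\mathbb Q}[\zeta\mid\mathcal F_{t_k+\varepsilon_n}]-\mathbb E^{\mathbb Q}[\zeta\mid\mathcal F_{t_k}]\big\|_{L^1(\mathbb Q)}\to0.$$
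Applying this to the factors of $1_{\Gamma^n_k}$, from the last to the first, we obtain
$$1_{\Gamma^n_k}\to\rho_k\prod_{j<k}(1-\rho_j)=a_k\qquad\text{weak* in }L^\infty.\tag{7.2}$$

*Lower limit.* Take an $a$-plan $g$ of cost $z$ and the funds (7.1). Put
$$\beta^n_k=\prod_{j<k}F^j_{t_j}/F^j_{t_j+\varepsilon_n}.$$
By right-continuity, $\beta^n_k\to1$ almost surely.

We construct a portfolio with capital $z+\varepsilon$ inductively. Suppose that none of $E^n_0,\dots,E^n_{k-1}$ has occurred, so that $\bar a_k>0$. Suppose also that wealth at $t_k$ is at least $\beta^n_kF^{k-1}_{t_k}/\bar a_k$, as it is for $k=0$.

If $k<m$, buy the claim that pays $\beta^n_kg_k$ on $E^n_k$ and $\beta^n_kF^k_{t_k}/\bar a_{k+1}$ on its complement. The second payment is omitted when $\bar a_{k+1}=0$. The price is at most $\beta^n_k(a_kg_k+F^k_{t_k})/\bar a_k$, which is affordable.

If $E^n_k$ does not occur, invest the proceeds in $F^k$ from $t_k+\varepsilon_n$ to $t_{k+1}$. This yields $\beta^n_{k+1}F^k_{t_{k+1}}/\bar a_{k+1}$ and continues the induction. At $k=m$ we have $F^{m-1}_T/\bar a_m\ge g_m$.

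Thus wealth at $\tau_n$ is at least $\beta^n_kg_k$ on $\Gamma^n_k$. Add a further $\varepsilon$ in the bond. By bounded convergence and (7.2), for every $L$,
$$u_{\tau_n}(z+2\varepsilon)\ge\sum_k\mathbb E\big[U(\varepsilon+\beta^n_kg_k)\wedge L;\ \Gamma^n_k\big]\to\mathbb E_a[U(\varepsilon+g)\wedge L].$$
Hence $\liminf_nu_{\tau_n}(z+2\varepsilon)\ge u_a(z)$ for all $z,\varepsilon>0$. Continuity of $u_a$ gives $\liminf_nu_{\tau_n}(z)\ge u_a(z)$.

*Upper limits.* Let $X^n\in\mathcal X(z)$, and put $v^n_k=X^n_{\tau_n}1_{\Gamma^n_k}$. Then
$$U(X^n_{\tau_n})=\sum_k\Psi(1_{\Gamma^n_k},v^n_k).$$
Pass to a subsequence that realizes $\limsup_n\mathbb EU(X^n_{\tau_n})$. By (7.2), Mazur's lemma and (F2), common forward convex combinations of $(1_{\Gamma^n_k},v^n_k)_k$ converge almost surely to some $(a_k,v_k)_k$.

Each $v_k$ is $\mathcal F_{t_k}$-measurable by right-continuity of the filtration, and $\sum_kv_k\in\mathcal C(z)$ by (F1). Concavity and upper semicontinuity of $\Psi$, with (4.2) and (2.1), give
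$$\limsup_n\mathbb EU(X^n_{\tau_n})\le\mathbb E\sum_k\Psi(a_k,v_k)\le u_a(z).$$
Nearly optimal choices of $X^n$ yield $\limsup_nu_{\tau_n}(z)\le u_a(z)$. If instead $X^n=X$ for all $n$, then $v_k=a_kX_{t_k}$ by right-continuity of $X$, and the middle term equals $\mathbb E_aU(X)$. ⋄

**Proof of Lemma 4.4.** Let $\mathcal R_k$ be the set of returns $X_{t_{k+1}}/X_{t_k}$ of strictly positive wealth processes. Put $B_m=0$ and define backwards
$$V_k=f_k+B_k,\qquad B_k=\operatorname*{ess\,sup}_{\varrho\in\mathcal R_k}\mathbb E[\varrho V_{k+1}\mid\mathcal F_{t_k}]\quad(k<m).$$
Returns in $\mathcal R_k$ can be pasted on $\mathcal F_{t_k}$-events, so each essential supremum is an increasing limit. Returns over successive periods can be concatenated. Backward induction and monotone convergence therefore give $V_0=\nu$. Since $1\in\mathcal R_k$, all $V_k$ are integrable, and $B_k>0$ for $k<m$.

Set
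$$\bar b_0=1,\qquad b_k=\bar b_kf_k/V_k,\qquad\bar b_{k+1}=\bar b_kB_k/V_k.$$
Then $b_k=\bar b_k-\bar b_{k+1}>0$ and $\bar b_{m+1}=0$, so $b$ is a clock. Put $D_k=f_k/b_k=V_k/\bar b_k$. We have $D_0=\nu$ and, for $k<m$ and $\varrho\in\mathcal R_k$,
$$\mathbb E[\varrho D_{k+1}\mid\mathcal F_{t_k}]\le B_k/\bar b_{k+1}=D_k.$$

Let $g$ be a $b$-plan of cost $z$, and form the funds (7.1) with $b$ in place of $a$. Since $F^k_{t_{k+1}}/F^k_{t_k}\in\mathcal R_k$,
$$\mathbb E[D_kF^k_{t_k}]\ge\mathbb E[D_{k+1}F^{k+1}_{t_{k+1}}]+\mathbb E[f_{k+1}g_{k+1}].$$
Also $D_0F^0_0+f_0g_0=\nu(z+\varepsilon)$. Summing over $k$ and letting $\varepsilon\to0$ gives $\mathbb E\sum_kf_kg_k\le\nu z$. ⋄
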